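# Step Sizes That Look Ahead Minimize Perturbed Self-Concordant Functions Exactly, in Polynomially Many Steps, at Any Condition Number

Claude

*Autonomous unpublished manuscript*

## 1 The Idea

On a strictly convex quadratic in $d$ variables, gradient descent can land on the minimizer in $d$ steps. The step sizes are the reciprocals of the Hessian's eigenvalues, and the condition number plays no role. This looks like an accident of linear algebra. Once the Hessian varies, an eliminated direction comes back, and the next long step magnifies it.

We show that the phenomenon survives on self-concordant functions, provided the coordinates and the starting point are slightly perturbed at random. With high probability, some positive step sizes take gradient descent exactly to the minimizer. Their number is polynomial in the dimension, the initial objective gap, and the reciprocals of the perturbation size and the failure probability. It does not depend on the condition number. We prove that these step sizes exist, and we do not give a practical way to find them.

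The proof puts the magnification to work. If later steps amplify a stiff direction, then a tiny adjustment to one early step can offset everything the nonlinearity will ever feed into that direction. One such step per eigenvalue is enough.

## 2 Introduction

Can a scalar step size do the job of a preconditioner? The note [1] raises this question for quadratics, starting from the $d$-step rule, and argues that good step sizes must plan ahead. We ask it for self-concordant functions, the standard class on which Newton's method has a guarantee free of the condition number.

After a small random perturbation, the answer has three parts:

- Exact termination is global. The starting point need not be near the minimizer, and the eigenvectors of the Hessian may turn along the way.
- Only $d$ step sizes need fine tuning. Once their positions are fixed, the others are Chebyshev steps read off the Hessian's spectrum along the gradient flow.
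- The iterates stay close to the gradient flow, although the steps can exceed the usual stability limit by an arbitrarily large factor.

Here is the model. The function $f$ is $C^3$ on an open convex set $\Omega\subseteq\mathbf R^d$, tends to infinity at the boundary, and has a positive definite Hessian. Write $|u|$ for the Euclidean norm, $\|u\|_x=(u^\top\nabla^2f(x)u)^{1/2}$ for the local norm, and $\|\cdot\|_x^*$ for its dual. We assume that $f$ is *self-concordant*,
$$|D^3f(x)[u,u,u]|\le 2\|u\|_x^3,$$
and that it attains its minimum $f^*$ at $x^*$. One example is a linear cost plus the logarithmic barrier of a bounded polytope, however thin. Fix a nominal start $\bar x\in\Omega$ and put $\Delta=1+f(\bar x)-f^*$. The letter $C$ denotes absolute constants.

**Theorem 1.** *Let $\sigma,\varepsilon\in(0,1/4]$. Draw $M$ uniformly from the symmetric matrices with $\|M-I\|_F\le\sigma$. Independently, draw $x_0$ uniformly from the ellipsoid $\|x_0-\bar x\|_{\bar x}\le\sigma$. With probability at least $1-\varepsilon$, there are*
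$$T\le\left(\frac{d\Delta}{\sigma\varepsilon}\right)^{C}$$
*positive step sizes for which the iterates $x_{t+1}=x_t-\gamma_tM^{-1}\nabla f(x_t)$ stay in $\Omega$ and satisfy $x_T=x^*$.*

This iteration is plain gradient descent on $z\mapsto f(M^{-1/2}z)$. The matrix $M$ is drawn once, knows nothing about $f$, and changes every condition number by less than a factor of two. Its only purpose is to split nearly equal eigenvalues. Some polynomial dependence on $d$ is unavoidable, since a perturbed quadratic almost surely needs $d$ steps.

Earlier global bounds for step sizes on broad classes of strongly convex functions depend on the condition number $\kappa$. Chebyshev steps give $\sqrt\kappa$ on quadratics [2], and random steps match this asymptotically on separable functions [3]. On general smooth strongly convex functions, silver steps give about $\kappa^{0.786}$ [4], which is optimal for predetermined schedules [5]. Adaptive steps give $\kappa^{40/51}$ [6]. The closest result in spirit is that of Kelner et al. [7] for sums of $m$ non-interacting, well-conditioned functions. They repair the stiff directions after each long step, at a cost of $\log^{m-1}\kappa$. These are all implementable, dimension-free methods. Theorem 1 addresses a different question, namely what the best step sizes can achieve.

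The perturbation model follows the smoothed analysis of Spielman and Teng [8]; see [9] for smoothed bounds on standard gradient descent. The stable ordering of Chebyshev steps goes back to Lebedev and Finogenov [10]; see also [11]. Solving unstable coordinates backward in time is the Lyapunov–Perron method. Invariant cones and eigenvalue repulsion are likewise standard tools.

## 3 Terminating Step Sizes for Separated Spectra

Let $y(s)$ be the gradient flow, $y'=-\nabla f(y)$ with $y(0)=\bar x$. Let $\lambda_1(s)\ge\dots\ge\lambda_d(s)$ be the eigenvalues of $\nabla^2f(y(s))$. For an integer $N$, put $\tau=1/N$ and $P=N^{6000}$. Call the flow *$N$-separated* if, for all $k<d$ and $s>0$,
$$s\lambda_k(s)\ge P\ \text{ and }\ s\lambda_{k+1}(s)\le P^2\quad\Longrightarrow\quad\lambda_k(s)\ge e^\tau\lambda_{k+1}(s).$$

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Suppose $N\ge\max(N_0,d,\Delta)$ and the flow is $N$-separated. Then for every $x_0$ in the ellipsoid $\|x_0-\bar x\|_{\bar x}\le1/P$, outside a set of relative volume at most $e^{-N^2}$, at most $P^2$ positive step sizes take gradient descent from $x_0$ to $x^*$ within $\Omega$.*

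We first describe the schedule and state the lemmas we need. Their proofs are in Section 4. Throughout, $N\ge\max(N_0,d,\Delta)$, $n$ is the power of two in $[N^3,2N^3)$, and
$$K=N^5,\quad G=N^{20},\quad W=G^{25},\quad P=G^{300},\quad m=G^2P,\quad \eta=G^{-174}.$$

**Lemma 1 (the flow).** *For $\frac12I\preceq M\preceq\frac32I$, let $y_M$ solve $My'=-\nabla f(y)$ from $\bar x$.*

*(a) On $\Omega$, $\|\nabla f(x)\|_x^*\le2(f(x)-f^*)+1$. On $\{f\le f^*+\Delta\}$, the Hessian is within a factor $e^{8\Delta}$ of $\nabla^2f(x^*)$.*

*(b) We have $|\nabla f(y_M(s))|^2\le2\Delta/s$, $\ \int_0^s|y_M'|\le\sqrt{2\Delta s}$, and $\|y_M'(s)\|_{y_M(s)}\le3\Delta/s$.*

*(c) For two such matrices $M,M'$, and for $s>0$, $s'\ge0$,*
$$\nabla^2f(y_M(s))\preceq K\max(1,s'/s)\,\nabla^2f(y_{M'}(s')).$$

The schedule is built from *blocks* of $n$ steps. A block strongly amplifies the eigendirections above a threshold, while shrinking those below it by only a polynomial factor.

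**Lemma 2 (blocks).** *Suppose none of $\lambda_1,\dots,\lambda_d>0$ lies in $(\Lambda_0,e^\tau\Lambda_0)$. Then there are $\Lambda\in[e^{\tau/3}\Lambda_0,e^{2\tau/3}\Lambda_0]$ and a sequence of $n$ steps $\gamma_i>1/\Lambda$, with sum $\Gamma=2n^2/\Lambda$, as follows. Write $p(\lambda)=\prod_i(1-\gamma_i\lambda)$, and let $\pi$ be any product of consecutive factors.*

*(a) If $\lambda\ge\Lambda$ or $\lambda$ is one of the $\lambda_j$, then $|\pi(\lambda)|\ge N^{-13}$.*

*(b) If $\lambda_j<\Lambda$, then $|\pi(\lambda_j)|\le N^{13}$ and $|p(\lambda_j)|\le1-\lambda_j\Gamma/G$. Initial products have modulus at most $1$ at such $\lambda_j$.*

*(c) If $\lambda\ge e^{\tau/6}\Lambda$, then $|p(\lambda)|\ge4\exp(N^{2.4})$.*

**The schedule.** Assume from here through Section 4 that the flow is $N$-separated. Keep a clock $s$, initially $0$. A block that starts at $s$ is given by Lemma 2 for the eigenvalues $\lambda_j(s)$, with one fixed choice for each input. It advances the clock by $\Gamma$. Stage $k=1,\dots,d$ has three parts.

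1. *Skip.* If $s\lambda_k(s)<P^{-2}$, move the clock to $P^{-2}/\lambda_k(s)$ without taking a step.
2. *Wait.* Run blocks with $\Lambda_0=\max\{\lambda_k(s),2n^2P/s\}$ until $s\lambda_k(s)\ge GP$. Run at least one.
3. *Amplify.* Run at most $m$ blocks with $\Lambda_0=e^{-\tau}\lambda_k(s)$. Into the last one insert a *tuned step* $\theta_k$, with $|\theta_k\lambda_k(s)-1|\le\tau/4$. It does not advance the clock. Its position is specified below.

Within a block, $s$ denotes the starting time. The block's *frame* consists of $B=\nabla^2f(y(s))$, the norm $\|\cdot\|=\|\cdot\|_{y(s)}$, and an eigenbasis of $B$ that is orthonormal in this norm. We call the coordinates in this basis *modes*, and use superscripts for projections onto sets of modes.

**Lemma 3 (bookkeeping).** *Wherever the tuned steps are placed, the following hold.*

*(a) Lemma 2 applies to every block, each stage has at most $2m$ blocks, and $1/(G^3P)\le\Gamma/s\le1/P$. In stage $k$ we have $\lambda_{k-1}\ge e^\tau\lambda_k$, and in its amplifying blocks $\lambda_k\ge e^\tau\lambda_{k+1}$, whenever these indices exist.*

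*(b) A skip to time $s'$ moves $y$ by at most $C\Delta/P$ in local norm and $C\Delta\sqrt{s'}/P$ in Euclidean norm.*

*(c) The norms of consecutive blocks agree within a factor $1+\epsilon$, with $\epsilon=\eta$. If either block has $\lambda_j\ge e^\tau\lambda_{j+1}$, their projections onto the top $j$ modes differ by at most $\epsilon$ in operator norm. If no skip intervenes, one may take $\epsilon=G\Gamma/s$, computed in the earlier block.*

A *state* is an iterate together with its frame. The iterate shared by two blocks counts as two states, joined by a change of frame. At each state, a mode has one of three types:

- Mode $j$ is *captured* if the $j$th tuned step has been taken.
- Mode $j$ is *low* if $\lambda_j<\Lambda$.
- Mode $k$ is *pending* in the amplifying blocks of stage $k$, until its tuned step.

Fix $x_0$ with $\|x_0-\bar x\|_{\bar x}\le1/P$. Each choice of the $\theta_j$ gives a trajectory, with velocity $v=-\nabla f(x)$. Call it *good* through a state if, at that state and all earlier ones, $x\in\Omega$ and
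$$s\|v^{\rm cap}\|\le1,\qquad s\|v^{\rm low}\|\le G^{16},\qquad s\|v\|\le W.\tag{1}$$

The $k$th tuned step is taken from the first amplifying state of stage $k$ at which some trajectory, good through that state, has $s|v_k|\ge G^{23}$. If there is no such state in $m$ blocks, the schedule ends there and we say that $x_0$ *fails*.

**Lemma 4 (staying near the flow).** *If a trajectory is good through state $t$, then $\|x-y(s)\|\le\eta/5$ through state $t+1$.*

**Lemma 5 (low modes).** *The first state is good. If a trajectory is good through state $t$, then $s\|v^{\rm low}\|\le G^{16}$ at state $t+1$.*

Within distance $\eta/5$ of $y(s)$, every Hessian lies between $(1-\eta)B$ and $(1+\eta)B$. So in each step covered by Lemma 4, the velocity obeys
$$w_{i+1}=(I-\gamma_iB)w_i-\gamma_iB\xi_i,\qquad\|\xi_i\|\le\eta\|w_i\|.\tag{2}$$
The difference $\delta=x-x'$ of two good trajectories with the same schedule also obeys (2) in untuned steps.

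For states $a\le b$ in one block and a mode with eigenvalue $\lambda$, put $\pi_{a,b}=\prod_{a\le i<b}(1-\gamma_i\lambda)$. In that mode, (2) can be solved forward or backward:
$$w_b=\pi_{a,b}w_a-\sum_{a\le i<b}\pi_{i+1,b}\gamma_i\lambda\,\xi_i,\tag{3}$$
$$w_a=\frac{w_b}{\pi_{a,b}}+\sum_{a\le i<b}\Big(\frac1{\pi_{a,i+1}}-\frac1{\pi_{a,i}}\Big)\xi_i.\tag{4}$$

The $j$th tuned step has $|1-\theta_j\lambda_l|\ge\tau/2$ for $l\ne j$. So all these products have modulus at least $1/G$, except across a mode's own tuned step. Away from that case, the sum in (4) has norm at most $G^2\max\|\xi_i\|$.

Across the $j$th tuned step, a difference $\delta$ becomes
$$\delta^+=w+\zeta,\qquad w=(I-\theta_jB)\delta-\theta_jB\xi,\qquad\zeta=(\theta_j-\theta_j')v',$$
where $\|\xi\|\le\eta\|\delta\|$. For $l\neq j$ we have $w_l=(1-\theta_j\lambda_l)(\delta_l+c_l\xi_l)$ with $|c_l|\le3/\tau$. Therefore
$$\|w^J\|\ge\tfrac\tau2\|\delta^J\|-2\eta\|\delta\|\ \text{ if }j\notin J,\qquad |w_l|\le|\delta_l|+2|\xi_l|\ \text{ if }l\ge j.\tag{5}$$

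**Lemma 6 (cones).** *Let $w$ obey (2) along untuned steps from $a$ to $b$ in one block. Suppose $\mu\ge\Lambda$ and each eigenvalue is either at most $\mu$ (slow) or at least $e^{\tau/6}\mu$ (fast). Say that a vector has slope at most $\alpha$ if $\|w^{\rm slow}\|\le\alpha\|w^{\rm fast}\|$.*

*If $w_a$ has slope at most $\alpha\le G^{-3}$, then $w_b$ has slope at most $G^3\alpha+G^5\eta$. If moreover the steps form a whole block, then $w_b$ has slope at most $G^5\eta$, and $\|w_b\|\ge|p(\mu)|\,\|w_a\|/2$.*

**Lemma 7 (the tuned step has an effect).** *At the state from which the $k$th tuned step is taken, all trajectories from $x_0$ that are good so far have $s|v_k|\ge G^{23}/2$, with the same sign of $v_k$.*

**Lemma 8 (looking ahead).** *Whether or not $x_0$ fails, some trajectory is good through the whole schedule and has $v^{\rm cap}=0$ at its last state.*

*Proof of Theorem 2.* If $x_0$ does not fail, all modes end up captured. Lemma 8 then gives a trajectory with zero final gradient. It takes at most $2dm(n+1)\le P^2$ steps. It remains to show that failure is rare.

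A failing schedule is determined by its last stage $k$ and the positions of its $k-1$ tuned steps. There are at most $d(2mn)^d$ such schedules. Fix one, and let $a$ be the first amplifying state of stage $k$. For each $x_0$ that fails with this schedule, pick a good trajectory by Lemma 8. Label it with $d-1$ numbers in $[-1,1]$:

- for each $j<k$, mode $j$ of $x-y(s)$ just before the $j$th tuned step;
- for each $j>k$, mode $j$ of $x-y(s)$ at state $a$.

Suppose two labels agree coordinatewise within $\epsilon_0=\exp(-mN^{2.4})$, and let $\delta$ be the difference of the trajectories. We show that their starting points are close.

Take $\mu=e^{\tau/6}\Lambda$ in the last $m$ blocks, so that the fast modes are $1,\dots,k$. If $\delta_a$ has slope at most $G^{-3}$, then by Lemmas 2(c), 3(c) and 6 it keeps this slope bound and grows by a factor $\exp(N^{2.4})$ per block. It ends with norm at most $1$, so $\|\delta_a\|\le\epsilon_0$. Otherwise $\|\delta_a\|\le2G^3\|\delta_a^{>k}\|$. In both cases, $\|\delta_a\|\le G^4\epsilon_0$.

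Now go backward. By (4), a run of untuned steps in one block costs a factor of at most $2G$. A change of frame costs at most $2$. At the $j$th tuned step, Lemma 7 and (1) give
$$\|\zeta^{\ne j}\|\le|\zeta_j|\le\|\delta^+\|+|w_j|.$$
With (5), this yields $\|\delta\|\le G(\|\delta^+\|+|\delta_j|)$. The labels ensure $|\delta_j|\le\epsilon_0$. So each block costs at most $G^4$, and
$$\|x_0-x_0'\|_{\bar x}\le G^{9dm}\epsilon_0.$$

The labels fall into at most $(3/\epsilon_0)^{d-1}$ cubes of side $\epsilon_0$. The failing starts therefore have relative volume at most
$$d(2mn)^d\,(3/\epsilon_0)^{d-1}\,(PG^{9dm}\epsilon_0)^d\le\exp\big(CmN^2\log N-mN^{2.4}\big)\le e^{-N^2}.\qquad\square$$

## 4 How Can One Step Control a Direction Forever?

The answer is the fixed point argument for Lemma 8. The other lemmas supply its estimates.

We use three standard facts about self-concordant functions [12, Section 4.1]. Let $r=\|x'-x\|_x$ and $\omega(r)=r-\log(1+r)$. Note that $r\le2\omega(r)+1$.

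- **(S1)** If $r<1$, then $x'\in\Omega$ and $(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x')\preceq(1-r)^{-2}\nabla^2f(x)$. Also $f(x')\le f(x)+\nabla f(x)^\top(x'-x)-r-\log(1-r)$.
- **(S2)** For all $x,x'\in\Omega$, $f(x')\ge f(x)+\nabla f(x)^\top(x'-x)+\omega(r)$.
- **(S3)** $|D^3f(x)[u,v,v]|\le2\|u\|_x\|v\|_x^2$. Hence along a curve of local length $\ell$, the Hessian changes by a factor of at most $e^{2\ell}$.

*Proof of Lemma 1.* (a) The gradient bound follows from (S1), applied to a step of local length $1/2$ in the Newton direction. Put $L=\{f\le f^*+\Delta\}$. By (S1) again, every point within local distance $1/2$ of a point of $L$ lies in the compact set $L'=\{f\le f^*+3\Delta\}$.

For $x\in L$, let $\phi(t)=f(x^*+t(x-x^*))$. Self-concordance gives $(\sqrt{\phi''})'\le\phi''$, so $\sqrt{\phi''(t)}\le\sqrt{\phi''(0)}+\phi'(t)$. The segment thus has local length at most $\|x-x^*\|_{x^*}+\Delta$, which is at most $4\Delta$ by (S2). Now apply (S3).

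(b) A change of variables reduces this to $M=I$, at the cost of the factors of $2$. The speed $|y'|$ is nonincreasing and $\int|y'|^2\le\Delta$. So $|y'(s)|^2\le\Delta/s$ and $\int_0^s|y'|\le\sqrt{\Delta s}$.

Put $V=\|y'\|_y$. By (S3), $V'\le V^2$, so $1/V(s')\le1/V(s)+s-s'$ for $s'\le s$ when $V(s)>0$. Since $(|y'|^2)'=-2V^2$,
$$V(s)-2/s\le\int_{s/2}^sV^2\le\tfrac12|y'(s/2)|^2\le\Delta/s.$$

(c) Let $x,x'\in L$ with $R=\|x-x'\|_x>0$, and let $\|u\|_{x'}=1/2$. The points $x'\pm u$ and $x+(x-x')/(2R)$ lie in $L'$. By convexity, so do $x\pm u/(1+2R)$. Adding (S2) for the two signs gives $\|u\|_x\le7\Delta(1+2R)$.

For $x=y_M(s)$ and $x'=y_{M'}(s')$, part (b) and (S2) give
$$\omega(R)\le\Delta+|\nabla f(x)|\,|x'-x|\le5\Delta\max(1,\sqrt{s'/s}).$$
This proves (c) with constant $C\Delta^4\le K$. $\square$

*Proof of Lemma 2.* Let $p(\lambda)=\mathcal T_n(1-2\lambda/\Lambda)$, where $\mathcal T_n$ is the Chebyshev polynomial. The steps are the reciprocals of its roots. They exceed $1/\Lambda$ and sum to $-p'(0)=\Gamma$. Part (c) follows from $\mathcal T_n(1+\tau/3)\ge\frac12(1+\sqrt{2\tau/3})^n$.

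To order the steps, put $R_{j,c}=(\mathcal T_j-c)/(1-c)$. Then
$$R_{2j,c}=R_{j,-c'}R_{j,c'},\qquad c'=\sqrt{(1+c)/2}.$$
Split $R_{n,0}$ recursively, with $R_{j,-c'}$ as the left child, and read the leaves from left to right. Left children are bounded by $1$ on $[-1,1]$. Hence so is every initial product.

A proper final product consists of the right siblings at the left turns of a path from the root to a leaf. We have $1-c'\ge(1-c)/4$, and $1-c\ge1$ at the root and at every left child. So a left turn that follows $r$ consecutive right turns contributes at most $2\cdot4^{r+1}\le8^{r+1}$. Final products are therefore bounded by $n^3$. It follows that $|\pi|\ge|p|/n^3$ on $[0,\Lambda]$. Since $|p(\Lambda)|=1$ and each factor grows in modulus beyond $\Lambda$, part (a) holds for $\lambda\ge\Lambda$.

For $\lambda=\lambda_j\le\Lambda_0$, write $p(\lambda)=\cos\psi$ with $\psi=2n\arcsin\sqrt{\lambda/\Lambda}$. Then
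$$|d\psi/d\log\Lambda|=n\sqrt{\lambda/(\Lambda-\lambda)}\ge\psi/2,$$
and this derivative varies by at most a factor of $2$ over the allowed range. So the values of $\log\Lambda$ that put $\psi$ within $N^{-3}$ of a positive multiple of $\pi/2$ have measure at most $CN^{-3}$. Since $CdN^{-3}<\tau/3$, some $\Lambda$ avoids these sets for every $j$.

For this $\Lambda$, $|p(\lambda_j)|\ge N^{-3}/2$, which finishes (a). The upper bound on $\pi$ follows because $\pi$ is a ratio of initial products. If $\psi\ge1$, then $1-|p|\ge N^{-6}/8\ge\lambda\Gamma/G$. If $\psi\le1$, then $1-|p|\ge\psi^2/3\ge2\lambda\Gamma/3$. $\square$

*Proof of Lemma 3.* We proceed by induction along the schedule. By Lemma 1(c), for $s\le s'$,
$$\lambda_j(s')\le K\lambda_j(s),\qquad s'\lambda_j(s')\ge s\lambda_j(s)/K.$$
So once the waiting in stage $j$ has ended, $s\lambda_j(s)\ge10n^2P$ forever.

(b) Consider a skip from $s$ to $s'$ in stage $k$. Put $h=y(s')-y(s)$ and $g=\nabla f(y(s))$, and use the norm and eigenvectors at $y(s)$. Lemma 1 gives
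$$\|g^{<k}\|^*\le\frac{3\Delta}{s\lambda_{k-1}}\le\frac\Delta P,\qquad|g^{\ge k}|^2\le9\Delta^2\lambda_k=\frac{9\Delta^2}{P^2s'}.$$
The first term is absent when $k=1$. Along the flow, $f$ drops by at least $|h|^2/s'$. So (S2) gives
$$\omega(\|h\|)+\frac{|h|^2}{s'}\le\frac\Delta P\|h\|+\frac{3\Delta}P\frac{|h|}{\sqrt{s'}},$$
which implies (b). In particular, waiting always begins with $s\lambda_k\ge P^{-2}/2$.

(a) Let $s$ be a time in stage $k$. An earlier block or skip, begun at $s_0$ in stage $j\le k$, advanced the clock by at most $4n^2/\lambda_j(s_0)\le4n^2K/\lambda_k(s)$. So as long as no stage has exceeded $2m$ blocks, $s\lambda_k(s)\le G^3P\le P^2$. Separation now gives the stated gaps, and with them the hypothesis of Lemma 2.

The choices of $\Lambda_0$ give
$$\min\{n^2/(s\lambda_k),\,1/(2P)\}\le\Gamma/s\le1/P.$$
While $s\lambda_k<GP$, each waiting block multiplies $s$ by at least $1+1/(GP)$. By Lemma 1(a), waiting ends once $s$ has grown by a factor $2GP^3e^{16\Delta}$. This takes fewer than $m$ blocks.

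(c) By Lemma 1(b), part (b) and (S3), consecutive matrices $B,B'$ agree within a factor $1+\epsilon'$. Here $\epsilon'=C\Delta/P$, or $C\Delta\Gamma/s$ without a skip. For basis vectors $e_i,e_l'$ of the two frames,
$$(\lambda_l'-\lambda_i)\,e_i^\top e_l'=e_i^\top(B'-B)e_l'.$$
The right side is at most $C\epsilon'$ in modulus, and mode $i$ of $e_l'$ equals $\lambda_ie_i^\top e_l'$. So this mode is at most $C\epsilon'/\tau$ when $i$ and $l$ are on opposite sides of the gap. The projections thus differ by at most $Cd\epsilon'/\tau\le\epsilon$. $\square$

*Proof of Lemma 4.* In this proof $s$ runs continuously and $\|\cdot\|=\|\cdot\|_{y(s)}$. Interpolate the untuned steps linearly in clock time to get $x(s)$. Put $e=x-y$ and $r=W/P$. By continuity, it suffices to prove the bound while $\|e\|\le1/10$.

Let $q(s)$ be the projection of $x_0-\bar x$ onto the eigenvectors of $\nabla^2f(\bar x)$ with eigenvalue below $1/s$. By Lemma 1(c), $\|q\|\le r$. During a step from $x_i$, goodness gives $\|x_i-x\|\le2r$. Also $e'=-H(e+x_i-x)$, where $H$ is an averaged Hessian within a factor $2$ of $\nabla^2f(y)$. Hence
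$$\tfrac{d}{ds}|e-q|^2\le-\tfrac12\|e\|^2+Cr^2.$$

The vector $e-q$ starts at zero. It jumps at most $3d$ times: at changes of $q$, at skips, and at tuned steps. Each jump has Euclidean size at most $r\sqrt s$. For $q$ this is immediate, and for skips it is Lemma 3(b). For tuned steps, use $\theta\le s/P$ and $|v|^2\le\|v\|\,\|v\|^*\le C\Delta W/s$. The square root of $|e-q|^2+\frac12\int\|e\|^2$ therefore stays below $Cdr\sqrt s$. Integrating over unskipped times,
$$\int^s\|e\|^2\le Cd^2r^2s.\tag{6}$$

Skips and tuned steps cut time into at most $2d$ intervals. On each, $\|e\|$ changes at rate at most $3W/s$. Suppose it has risen by $2\rho$ from the start of such an interval to time $s$. Then $\|e\|\ge\rho$ on all of $[se^{-\rho/(3W)},s]$, which lies in that interval. So (6) gives $\rho^3\le Cd^2r^2W=Cd^2G^{-525}$.

Each skip or tuned step adds at most $2r$ to $\|e\|$. In total, $\|e\|\le Cd^2G^{-175}\le\eta/10$. Finally, the flow moves by at most $C\Delta/P$ within a block. $\square$

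*Proof of Lemma 5.* Put $u=sv^{\rm low}$. We show that $U=\|u\|\le G^{16}/2$ at the start of each block. By Lemmas 1(a) and 4, $\|B^{-1}v\|=\|\nabla f(x)\|^*\le8\Delta$. Consequently,
$$\text{the modes with }s\lambda_j\le b\text{ contribute a vector of norm at most }8\Delta b\text{ to }u.\tag{7}$$
After a skip, all low modes have $s\lambda_j\le2P^{-2}$, so $U\le1$. The same applies to the first state, where all modes are low and $x_0$ is near $y(s)$ by Lemma 3(b).

Put $\rho_j=\lambda_j\Gamma/G$ and $\phi=G^2\eta W=G^{-147}$. A tuned step is shorter than $\Gamma$, and its factor on each low mode lies in $[0,1]$. So by (3) and Lemma 2(b), no $|u_j|$ exceeds its initial value by more than $\phi$ within the block. This gives the asserted bound there. At the end of the block,
$$|u_j^{\rm end}|\le(1-\rho_j)|u_j|+\rho_j\phi,\qquad\text{so}\qquad U_{\rm end}^2\le U^2-\sum_j\rho_ju_j^2+d\phi^2.$$

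The set of low indices never grows. So by Lemma 3(c), a change of frame without a skip adds at most $4GW\Gamma/s=4G^{26}\Gamma/s$. If $U\le G^{16}/4$, we are done. Otherwise apply (7) with $b=G^{16}/(64\Delta)$ to get $\sum\rho_ju_j^2\ge2G^{46}\Gamma/s$. Since $\Gamma/s\ge G^{-303}$, the term $d\phi^2$ is less than half of this. Thus $U_{\rm end}\le U-G^{30}\Gamma/s$, which outweighs the change of frame. $\square$

*Proof of Lemma 6.* Put $\tilde w_i=w_i/\pi_{a,i}(\mu)$ and $X=\max_{a\le i\le b}\|\tilde w_i\|$. For a slow eigenvalue, Lemma 2 gives
$$|\pi(\lambda)/\pi(\mu)|\le G^2,\qquad\gamma\lambda/|1-\gamma\mu|\le1+G.$$
For a fast one,
$$|1-\gamma\lambda|\ge e^{\tau/6}|1-\gamma\mu|,\qquad\gamma\lambda/|1-\gamma\lambda|\le1+G.$$
Solving the slow modes forward and the fast modes backward gives
$$\|\tilde w_i^{\rm slow}\|\le G^2\|w_a^{\rm slow}\|+G^4\eta X,\qquad\|\tilde w_i^{\rm fast}\|\le e^{-(b-i)\tau/6}\|\tilde w_b^{\rm fast}\|+G^4\eta X.$$

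Since $\|w_a^{\rm slow}\|\le\alpha X\le G^{-3}X$, we get $X\le2\|\tilde w_b^{\rm fast}\|$. This proves the first slope bound and the growth bound. For a whole block, $e^{-n\tau/6}\le\eta$, so $\|w_a^{\rm fast}\|\le3G^4\eta\|\tilde w_b^{\rm fast}\|$. Substituting $\|w_a^{\rm slow}\|\le G^{-3}\|w_a^{\rm fast}\|$ into the slow estimate gives slope at most $G^5\eta$. $\square$

*Proof of Lemma 7.* Use induction on $k$. Let $\delta$ be the difference of two such trajectories. We show that each stage $j\le k$ begins with $\delta$ of slope at most $G^{-3}$, the fast modes being $1,\dots,j-1$. For $j=1$ this holds because $\delta=0$.

In stage $j$, apply Lemma 6 with $\mu=\Lambda$ while waiting and $\mu=\lambda_j$ while amplifying. A change of frame adds at most $C\eta$ to the slope. At least one whole block precedes the tuned step, so the slope just before it is at most $G^9\eta$.

Suppose $j<k$, and write $\delta^+=w+\zeta$ as in (5). Put $\beta=3G^{-7}$. By (5), $\|w^{\ge j}\|\le\beta\|w^{<j}\|$. By the induction hypothesis and (1), $\|\zeta^{\ne j}\|\le\beta|\zeta_j|$. With $Z=\|w^{<j}\|+|\zeta_j|$, it follows that
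$$\|(\delta^+)^{\le j}\|\ge Z/4,\qquad\|(\delta^+)^{>j}\|\le\beta Z.$$
So $\delta^+$ has slope at most $12G^{-7}$ with mode $j$ counted as fast. Lemma 6 with $\mu=\Lambda$ carries it into stage $j+1$ with slope at most $G^{-3}$.

Just before the $k$th tuned step, $v-v'=-B(\delta+\xi)$ with $\|\xi\|\le\eta\|\delta\|$. The captured modes give
$$2\ge s\|(v-v')^{<k}\|\ge s\lambda_k\|\delta\|/2.$$
Hence $s|v_k-v_k'|\le2s\lambda_k\|\delta\|\le8$. One good trajectory has $s|v_k|\ge G^{23}$ at this state, and the lemma follows. $\square$

*Proof of Lemma 8.* Extend $\nabla f$ continuously from $L'$ to $\mathbf R^d$. Every vector $\theta$ in the box of allowed tuned steps now gives a full trajectory, continuous in $\theta$. Define $\xi_i$ by the equation in (2) with $w=v$. Let $\hat\xi_i$ be its radial projection onto the ball of radius $\eta W/s$.

*Targets.* We define a target $h_i$ for the captured part of the velocity, working backward from $h=0$ at the last state. Across a step, for the modes captured at state $i$, require
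$$h_{i+1}=(I-\gamma_iB)h_i-\gamma_iB\hat\xi_i.$$
Across a change of frame, let $\Pi,\Pi'$ be the old and new projections onto the captured modes. Let $\hat z$ be the radial projection of $z=(I-\Pi')v$ onto the ball of radius $W/s$ in the new frame. Set
$$h_i=\Pi(h_{i+1}+\hat z).$$
All targets are continuous in $\theta$.

Suppose $s\|h\|\le G^3\eta W$ at the end of a block. By (4), $s\|h\|\le1$ throughout that block. For modes captured at its start, the full product exceeds $G$ in modulus by Lemma 2(c), so there $s\|h\|\le2G^2\eta W$. By Lemma 3(c), at the end of the previous block,
$$s\|h\|\le4G^2\eta W+2\eta W\le G^3\eta W.$$
Thus $s\|h\|\le1$ at every state, for every $\theta$.

*A fixed point.* Suppose the $k$th tuned step leaves state $i$, and let $\varsigma$ be the sign in Lemma 7. Put $\bar v=\varsigma\max\{\varsigma v_{i,k},\,G^{23}/(2s)\}$ and define $\hat\theta_k$ by
$$(1-\hat\theta_k\lambda_k)\,\bar v=h_{i+1,k}+\theta_k\lambda_k\hat\xi_{i,k}.\tag{8}$$
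The right side is at most $2/s$ in modulus, so $|1-\hat\theta_k\lambda_k|\le\tau/4$. Hence $\theta\mapsto\hat\theta$ maps the box continuously into itself. By Brouwer's theorem it has a fixed point.

*The fixed point is a good trajectory.* We show by induction that it is good and has $v^{\rm cap}=h$. This holds at the first state. Assume it through state $t$. By Lemma 4, the next iterate lies in $L'$, so the extension of $\nabla f$ is not used. By Lemma 5, the low modes satisfy (1) at state $t+1$.

If mode $k$ is pending at $t+1$, the rule that places the tuned step gives $s\|v\|\le2G^{23}$ at state $t$. A change of frame at most doubles this bound, and a step has $\gamma\lambda_k\le4n^2$. So $s|v_k|\le G^{24}$ at $t+1$. It remains to match the captured modes to their targets.

If $t\to t+1$ is a step, (2) gives $\hat\xi_t=\xi_t$. So the modes already captured follow their targets. If it is the $k$th tuned step, Lemma 7 gives $\bar v=v_{t,k}$. Then (8) with $\hat\theta=\theta$ says that mode $k$ lands on its target as well.

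If $t\to t+1$ is a change of frame, the bounds above give $\hat z=z$. Then
$$\Pi(\Pi'v-h_{t+1})=\Pi v-h_t=0.$$
Since $\|\Pi-\Pi'\|<1$, the map $\Pi$ is injective on the range of $\Pi'$. So $\Pi'v=h_{t+1}$.

In each case $s\|v^{\rm cap}\|=s\|h\|\le1$, which completes (1). At the last state, $v^{\rm cap}=h=0$. $\square$

## 5 Why Does a Small Perturbation Separate the Spectrum?

Eigenvalues of random matrices repel. The difficulty is that the flow also depends on $M$, so it might steer toward points where they collide. We show that by the time a pair of eigenvalues matters, the flow barely depends on the part of $M$ that splits them.

**Lemma 9.** *Draw $M$ as in Theorem 1, and let $N\ge\max(N_0,d,\Delta)$. The gradient flow of $z\mapsto f(M^{-1/2}z)$ from $M^{1/2}\bar x$ is $N$-separated except with probability at most*
$$\frac{Cd^9\Delta(\Delta+\log N)}{\sigma^2N}.$$

*Proof of Theorem 1.* Draw $x'$ uniformly from the ellipsoid in the theorem. By (S1) and Lemma 1(a), $1+f(x')-f^*\le3\Delta$. Take $N$ to be a sufficiently large fixed power of $d\Delta/(\sigma\varepsilon)$, rounded up. By Lemma 9, the flow from $x'$ is $N$-separated except with probability $\varepsilon/2$.

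Let $x''=x'+u/(2P)$, with $u$ uniform in the unit ball of $\|\cdot\|_{\bar x}$. By (S1), the range of $x''$ lies in the ellipsoid of radius $1/P$ at $x'$ and fills at least a $3^{-d}$ fraction of it. Local norms and self-concordance are invariant under linear changes of variables. So Theorem 2 gives termination from $x''$ within $P^2$ steps, except with probability $\varepsilon/2+3^de^{-N^2}$.

The laws of $x''$ and $x_0$ differ by at most $d/(2P\sigma)$ in total variation, and both are independent of $M$. The total failure probability is below $\varepsilon$. $\square$

*Proof of Lemma 9.* The relevant eigenvalues $\lambda_j(s)$ are those of $M^{-1}\nabla^2f(y_M(s))$. Let $a_k$ be the $k$th eigenvalue of $\nabla^2f(x^*)$.

*Reduction to a grid.* By Lemma 1(a), separation can fail at index $k$ only when $sa_k\in[Pe^{-9\Delta},2P^2e^{9\Delta}]$. Cover this range by a grid with spacing $\tau/(12\Delta)$ in $\log s$. It has at most $CN\Delta(\Delta+\log N)$ points. By Lemma 1(b) and (S3), a failure implies that at some grid time,
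$$\lambda_k\le e^{2\tau}\lambda_{k+1},\qquad s\lambda_{k+1}\ge P/2.\tag{9}$$
Fix $k$ and $s$. It suffices to bound the probability of (9) by $Cd^8\tau^2/\sigma^2$.

*Removing the stiff part of $M$ from the flow.* Let $A=\nabla^2f(y_I(s))$, which is not random. Let $E$ be the span of its eigenvectors with eigenvalue at least $\sqrt P/s$, and let $Q$ be the orthogonal projection onto $E$. Put $X=M-I$ and $\tilde M=M-QXQ$. With $y=y_M$ and $\tilde y=y_{\tilde M}$,
$$\tilde M(y-\tilde y)'=-\big(\nabla f(y)-\nabla f(\tilde y)\big)-QXQy'.$$
By convexity, $|y(s)-\tilde y(s)|\le C\int_0^s|Qy'|$. Lemma 1(b) bounds the integral over $[0,s/\sqrt P]$ by $\sqrt{2\Delta s}\,P^{-1/4}$. At later times $s'\le s$, Lemma 1(b,c) gives
$$|Qy'(s')|\le P^{-1/4}\sqrt{Ks}\cdot3\Delta/s'.$$
Integrating, and using (S2) and Lemma 1(b), we get at time $s$
$$\omega(\|y-\tilde y\|_{\tilde y})\le\big(\nabla f(y)-\nabla f(\tilde y)\big)^\top(y-\tilde y)\le P^{-1/5}.$$
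So $\nabla^2f(y(s))$ is within a factor $e^{\tau/10}$ of $B=\nabla^2f(\tilde y(s))$, which depends only on $\tilde M$.

The eigenvalues of $M^{-1}B$ are the squared singular values of $B^{1/2}M^{-1/2}$. Replace this matrix by $B^{1/2}QM^{-1/2}$. Since $B\preceq KA$, each singular value moves by at most $(2K\sqrt P/s)^{1/2}$. For the two in (9), this is a relative change of at most $C\sqrt KP^{-1/4}$.

The nonzero squared singular values of the new matrix are the eigenvalues of $S^{-1}B_E$. Here $B_E$ is the $E$-block of $B$, and $S^{-1}$ is the $E$-block of $M^{-1}$. By the Schur complement formula, $S=S_0+X_E$, where $S_0$ depends only on $\tilde M$. So (9) implies
$$\|S-S_0\|_F\le\sigma,\quad0\prec S\preceq2I,\quad B_E^{-1/2}SB_E^{-1/2}\text{ has two eigenvalues within a factor }e^{3\tau}.\tag{10}$$

*Repulsion.* Let $\nu=d(d+1)/2$. By Stirling's formula, the density of $X$ is at most $Cd$ times the Gaussian density proportional to $\exp(-\nu\|X\|_F^2/(2\sigma^2))$. Pass to this Gaussian and condition on $\tilde M$. Then $B_E$ and $S_0$ are fixed, and $S$ is Gaussian with mean $S_0$.

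On the set $S\succ0$, write $B_E^{-1/2}SB_E^{-1/2}=O\operatorname{diag}(e^{t_i})O^\top$ with $t_1\ge t_2\ge\cdots$. Lebesgue measure in $S$ is proportional to
$$\prod_ie^{t_i}\prod_{i<l}(e^{t_i}-e^{t_l})\,dt\,dO.$$
Fix an index $j$, and vary the gap $g=t_j-t_{j+1}$ by shifting $t_1,\dots,t_j$ together. One factor above is proportional to $e^g-1$, and all the others are nondecreasing in $g$.

Start from a matrix satisfying (10) and raise $g$ by $u\le u_0=\sigma/(4d^3)$. The new matrix lies between $S$ and $e^uS$, so it is within $4\sqrt d\,u\le\sigma/\nu$ of $S$ in Frobenius norm. The Gaussian density therefore falls by at most a factor $e^2$.

Compare $g\le3\tau$ with $g\in[u_0/2,u_0]$. The conditional probability that (10) holds at index $j$ is at most $C\tau^2/u_0^2$, a bound that is trivial if $3\tau>u_0/2$. Summing over $j$ and restoring the factor $Cd$ gives $Cd^8\tau^2/\sigma^2$. $\square$

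## 6 Is This an Algorithm?

It is not. The tuned steps come from a fixed point theorem and depend on the entire future trajectory. They are exact real numbers, and later steps magnify any error in them. The exponent in Theorem 1 is very large, and we have not tried to reduce it.

What the theorem settles is whether moving only along the gradient forces a dependence on the condition number. For perturbed self-concordant problems, it does not.

The two perturbations have separate roles. The matrix $M$ separates the eigenvalues, and it can be dropped when they are already separated (Theorem 2). The random start ensures that each mode can be amplified enough to be captured. We do not know whether a polynomial bound holds without these perturbations, or for smooth convex functions that are not self-concordant.
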